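# A two-thirds law for flow-weighted ADMM in DC optimal power flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Erseghe's distributed algorithm for optimal power flow (OPF) gives a large weight to the difference of the voltages across a tie line, and a small weight to their sum. This paper determines how much speed that choice can buy in the lossless DC model. We assume no operating limits, one generator with a smooth strongly convex cost per region, and constant penalties proportional to the tie-line susceptances. Let μ be the spectral gap of the graph of regions. Up to constants that depend only on local data, the best worst-case number of iterations needed to halve the error is μ<sup>−1</sup> with equal weights. When the difference may be weighted more than the sum, it is μ<sup>−1/2</sup> if the regions form a tree, and at most μ<sup>−2/3</sup> for every topology. A single loop through single-bus regions makes the exponent 2/3 exact. On a periodic square grid of N single-bus regions, order N<sup>2/3</sup> iterations are necessary even if both weights are chosen freely on every line, although the diameter is of order N<sup>1/2</sup>. The upper bounds are global and do not require quadratic costs.

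**Keywords:** Alternating direction method of multipliers; Convergence speed; Loop flows; Optimal power flow; Parameter selection; Spectral gap

## Introduction

A distributed OPF algorithm must bring neighboring regions to agree on the voltages at the two ends of each tie line. With the alternating direction method of multipliers (ADMM), the direct way is to penalize the disagreement on each voltage [1]. Erseghe [2] proposed to penalize instead the disagreement on their difference, with weight ρ, and on their sum, with weight ζ. The difference carries the power flow, and the recommendation is ρ ≫ ζ. The scheme was later applied to large systems by Guo et al. [3].

The evidence for this recommendation is numerical. The guarantees of [2], like those of Sun and Sun [4] for a two-level variant, do not address the effect of the ratio ζ/ρ. It is therefore natural to ask whether the weighting changes the way the iteration count grows with the network, and what prevents the ratio from being taken arbitrarily small.

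The speed of ADMM on networks is well studied in other settings. For consensus problems see Shi et al. [5], Iutzeler et al. [6], and Makhdoumi and Ozdaglar [7]. The choice of weights is treated by Teixeira et al. [8] and by Giselsson and Boyd [9], and eigenvalue estimates for general problems are given in [10]. The closest result is that of França and Bento [11]. They prove that, when the objective is the quadratic form of a graph Laplacian, tuned ADMM gains a square root over gradient descent on every graph. These works do not give the dependence of OPF on the network. In OPF a regional cost depends on a single combination of the exchanged variables, so it is not strongly convex in them, and Kirchhoff's voltage law adds one constraint per loop.

In this paper we answer the question for the DC model, with no operating limits, constant penalties, and one generator with a smooth strongly convex cost per region. The square-root gain, from μ<sup>−1</sup> to μ<sup>−1/2</sup> iterations, is obtained when the regions form a tree. A loop of single-bus regions, instead, supports an oscillating circulation of power that no generator can sense, and whose lifetime is of order (ρ/ζ)². Balancing it against the slowest redispatch gives the exponent 2/3. A trace inequality then shows that on a periodic square grid the same exponent survives any line-by-line optimization of the weights. To our knowledge these results are new.

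Some ideas are borrowed. Fractional exponents that arise from tuning an interface condition are familiar from optimized Schwarz methods [12]. Penalties proportional to line admittances were found effective in the simulations of Chang et al. [13]. Our upper bounds are a discrete hypocoercivity argument [14], and we pass from frequency to time by a windowing device as in Wei [15].

We begin with the regional form of the problem. We then prove the upper and lower bounds, extend the lower bound to line-dependent weights, and compare three reference networks.

## The OPF problem

### Standard formulation

Consider a connected network with line susceptances $b_{ij}>0$ and fixed loads. It is partitioned into $R\ge2$ connected regions. Region $k$ contains exactly one generator, with output $P_k$ and twice continuously differentiable cost $f_k$. The DC OPF problem is

$$
\min\sum_k f_k(P_k)\quad\text{s.t.}\quad \sum_j b_{ij}(\theta_i-\theta_j)=\text{generation minus load at bus } i,\quad\forall i. \tag{1}
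$$

The *region graph* has one vertex per region and one edge per tie line, so two parallel tie lines form a loop.

### Region-based formulation

Each tie line gives two opposite arcs $a=(i,j)$ and $\bar a=(j,i)$. Let $\mathcal O_k$ collect the arcs leaving region $k$, and let $D_k=\sum_{a\in\mathcal O_k}b_a$. Region $k$ holds its own angles $x_{k,i}$ and, for each arc in $\mathcal O_k$, a copy $x_{k,j}$ of the far-end angle. Its messages are

$$
p_a=\rho\sqrt{b_a}\,(x_{k,i}-x_{k,j}),\qquad q_a=\zeta\sqrt{b_a}\,(x_{k,i}+x_{k,j}). \tag{2}
$$

These are the messages of [2, eq. (13)], written for angles, with a penalty proportional to $b_a$ absorbed in them. We write $m=(p,q)$.

Let $S_+$ and $S_-$ be the orthogonal projectors onto the arc vectors that are symmetric and antisymmetric under $a\mapsto\bar a$. The regions agree when $m$ belongs to the range $\mathcal Z$ of

$$L=\operatorname{diag}(S_-,S_+).$$

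We set $L^\perp=I-L$.

### Capturing the network

Let $\psi_k$ have entries $\sqrt{b_a}$ on $\mathcal O_k$ and zero elsewhere, and let $\psi=\sum_k\psi_k$. Let $\Pi$ be the orthogonal projector onto $\mathcal U=\operatorname{span}\{\psi_k\}$. For $v\in\mathcal U$, denote by $v^\circ$ its component orthogonal to $\psi$. The spectral gap $\mu\in(0,1]$ is the largest constant such that

$$
\|S_-v\|^2\ge\mu\|v^\circ\|^2,\qquad\forall v\in\mathcal U. \tag{3}
$$

It is half the gap of the normalized Laplacian of the region graph, with edge weights $b_a$.

Invert the internal Laplacian of region $k$, grounded at the generator bus. Let $W_k\succeq0$ collect the entries of this inverse at the starting buses of the arcs in $\mathcal O_k$, with zeros at the generator bus. If $\phi$ is the vector of outgoing flows and $\theta_g$ is the generator angle, the angles at those buses are $\theta_g\mathbf 1-W_k\phi$, up to a load term. Up to constants due to loads, the local power flow equations therefore read

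$$
q+\gamma Xp\in\mathcal U,\qquad P_k=\langle\psi_k,p\rangle/\rho,\qquad \gamma=\zeta/\rho. \tag{4}
$$

Here $X$ is block diagonal, with blocks

$$X_k=I+2B_k^{1/2}W_kB_k^{1/2},\qquad B_k=\operatorname{diag}(b_a)_{a\in\mathcal O_k}.$$

A single-bus region has $X_k=I$.

We assume throughout that, for some $c>0$ and $\chi\ge1$,

$$
I\preceq X_k\preceq\chi I,\qquad c/\chi\le D_kf_k''(P)\le c,\qquad\forall k,P. \tag{5}
$$

The constants implied by $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $\chi$. The two tuning parameters are the ratio $\gamma$ and the normalized penalty $\eta=\rho^2/c$.

## The distributed approach

### Reference iteration

We study iteration (24) of [2] with constant penalties and no clipping of the multipliers. Let $F(m)$ be the total cost, defined on the messages that satisfy the local power flow equations. Collect the auxiliary variables $z_t\in\mathcal Z$ and the multipliers $\lambda_t\perp\mathcal Z$ in the state $w_t=z_t-\lambda_t$. The iteration takes the Douglas–Rachford form [16]

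$$
m_t=\operatorname*{argmin}_m\ F(m)+\tfrac12\|m-w_t\|^2,\qquad y_t=w_t-m_t,\qquad w_{t+1}=Lm_t+L^\perp y_t. \tag{6}
$$

The KKT points of (1) provide fixed points. From now on $w$, $m$, and $y$ denote deviations from a fixed point.

### Error relations

Write $y=(r,\kappa)$. By (4) and the optimality conditions of (6),

$$
u:=q+\gamma Xp\in\mathcal U,\qquad v:=r-\gamma X\kappa\in\mathcal U,\qquad \Pi\kappa=0. \tag{7}
$$

The vectors $u$ and $v$ carry the errors on generator angles and on marginal costs. By the mean value theorem and (5),

$$
\Pi p=Gv,\qquad \eta I\preceq G\preceq\chi\eta I, \tag{8}
$$

where $G$ multiplies $\psi_k$ by a value of $\rho^2/(D_kf_k'')$, and may change at each iteration.

The next state $h$ and the step $g=w-h$ are

$$
\begin{aligned}
h&=Lm+L^\perp y=(S_-p+S_+r,\ S_+q+S_-\kappa),\\
g&=Ly+L^\perp m=(S_-r+S_+p,\ S_+\kappa+S_-q).
\end{aligned} \tag{9}
$$

Relations (7) give $\langle y,m\rangle=\langle v,\Pi p\rangle$, and for real vectors this also equals $\langle h,g\rangle$. We obtain the energy identity

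$$
\|w\|^2-\|h\|^2=\|g\|^2+2\langle y,m\rangle=\|g\|^2+2\langle v,Gv\rangle. \tag{10}
$$

Complex vectors will also be used, with inner products conjugate linear in the first argument.

**Lemma 1. (Power flow estimate)** *For every $v\in\mathcal U$ and every arc vector $\kappa$,*

$$
\sqrt\mu\,\|v^\circ\|+\gamma\|\kappa\|\lesssim Q:=\|S_-(v+\gamma X\kappa)\|+\frac{\gamma}{\sqrt\mu}\big(\|S_+\kappa\|+\|\Pi\kappa\|\big).
$$

**Proof.** By (3), $\sqrt\mu\|v^\circ\|\le\|S_-v\|\lesssim Q+\gamma\|\kappa\|$. Since $S_-\psi=0$, we also have

$$
\gamma\|\kappa\|^2\le\gamma\langle\kappa,X\kappa\rangle=\langle\kappa,S_-(v+\gamma X\kappa)\rangle+\langle S_+\kappa,v^\circ+\gamma X\kappa\rangle-\langle\Pi\kappa,v^\circ\rangle .
$$

Multiplying by $\gamma$ and using the first bound gives $(\gamma\|\kappa\|)^2\lesssim Q\gamma\|\kappa\|+Q^2$. Hence $\gamma\|\kappa\|\lesssim Q$, and the claim follows. □

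The difference of two fixed points has $g=0$, so $v=\Pi p=0$ by (10). Lemma 1, applied to $(v,\kappa)$ and to $(u,-p)$, then gives $\kappa=p=u^\circ=0$. The fixed points thus form a line with direction $e=(0,\psi)$, which is a common shift of all angles. Moreover $\langle e,g\rangle=\langle\psi,\kappa\rangle=0$ at every step. Measuring deviations from the fixed point nearest to the initial state, we have $w_t\perp e$ for all $t$.

We measure speed by the *halving time*

$$
T=\min\big\{t\ge1:\ \|w_t\|\le\tfrac12\|w_0\|\ \text{ for every initial state}\big\}.
$$

This is the usual ADMM norm on auxiliary variables and multipliers. A relative accuracy $\delta$ is reached within $T\lceil\log_2(1/\delta)\rceil$ iterations, and (10) then also bounds the dispatch error. The bounds below involve

$$
\omega=\frac{\sqrt{\mu+\gamma^2}}{\mu},\qquad \Lambda=\frac1\eta+\eta\,\omega^2\ \ge\ 2\omega. \tag{11}
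$$

### Convergence guarantees

**Theorem 1. (Guaranteed speed)** *Assume (5) and $0<\gamma\le1$. We have:*

1. *For every region graph, $T\lesssim\Lambda+\gamma^{-2}$.*
2. *If the region graph is a tree and $\gamma=\eta=\sqrt\mu$, then $T\lesssim\mu^{-1/2}$.*

Set $n=\Lambda+\gamma^{-2}$ in case 1, and $n=\Lambda=3/\sqrt\mu$ in case 2. In both cases $n$ is at least each of $1/\eta$, $\eta\omega^2$, $\omega$, and $1/\gamma$.

The dissipation in (10) involves only the step and the marginal costs. The next lemma shows that, at each frequency, these control the whole state. It does not use (8), which is why non-quadratic costs are allowed.

**Lemma 2. (Frequency estimate)** *Let complex vectors $m,y$ satisfy (7), with $h\perp e$. Suppose that $g=sh+\xi$, where $|1+s|=1$. In both cases of Theorem 1,*

$$
\|h\|^2\lesssim n^2\|\xi\|^2+n\big(|s|^2\|h\|^2+\eta\|v\|^2+\eta^{-1}\|\Pi p\|^2\big). \tag{12}
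$$

**Proof.** Normalize $\|h\|=1$ and call $\varepsilon^2$ the right side of (12). We must prove $\varepsilon\gtrsim1$, and may assume $\varepsilon\le1$. Then

$$
\|\xi\|\le\frac\varepsilon n,\qquad |s|\le\frac{\varepsilon}{\sqrt n},\qquad \|v\|\le\frac{\varepsilon}{\sqrt{n\eta}}\le\varepsilon,\qquad \|\Pi p\|\le\varepsilon\sqrt{\frac\eta n}\le\frac\varepsilon\omega. \tag{13}
$$

In particular $\|g\|\le2\varepsilon/\sqrt n$, and $m,y,u$ have norm $O(1)$. By (9),

$$
\begin{aligned}
S_-r&=sS_-p+\xi_1, & S_+p&=sS_+r+\xi_2,\\
S_+\kappa&=sS_+q+\xi_3, & S_-q&=sS_-\kappa+\xi_4,
\end{aligned} \tag{14}
$$

where $\|\xi_i\|\le\|\xi\|$. The four left sides are the orthogonal parts of $g$.

*Step 1: low frequencies.* Apply Lemma 1 to $(v,\kappa)$ and to $(u,-p)$. Since $\mu^{-1/2}\le\omega$ and $\gamma/\mu\le\omega$,

$$
\|\kappa\|+\|p\|+\|u^\circ\|\lesssim(\gamma^{-1}+\omega)\|g\|+\omega\|\Pi p\|\lesssim n|s|+\varepsilon .
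$$

The vector $(0,u-u^\circ)$ is a multiple of $e$, and $h\perp e$. Therefore

$$
1\le\|h-(0,u-u^\circ)\|\lesssim\|p\|+\|u^\circ\|+\|v\|+\|\kappa\|\lesssim n|s|+\varepsilon .
$$

So either $\varepsilon\gtrsim1$, and we are done, or $|s|\gtrsim1/n$. We assume the latter.

*Step 2: reduction to $\kappa$.* We have

$$
\langle v,\Pi p\rangle=\langle y,m\rangle=\langle Lg,Lh\rangle+\langle L^\perp h,L^\perp g\rangle=\bar s\|Lh\|^2+s\|L^\perp h\|^2+O(\|\xi\|).
$$

By (13), the left side and the remainder are $O(\varepsilon/n)$, hence $O(\varepsilon|s|)$. Thus $\|Lh\|^2\le\|L^\perp h\|^2+O(\varepsilon)$. Since $\|L^\perp h\|\le\|y\|\lesssim\varepsilon+\|\kappa\|$, we get

$$1\lesssim\varepsilon+\|\kappa\|^2 .$$

It remains to prove $\|\kappa\|^2\lesssim\varepsilon$.

*Step 3: case 1.* By (7),

$$
\gamma\|\kappa\|^2\le\gamma\langle\kappa,X\kappa\rangle=\langle\kappa,r\rangle=\langle S_-\kappa,S_-r\rangle+\langle S_+\kappa,S_+r\rangle .
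$$

Each term pairs a part of $h$ with a part of $g$. The sum is therefore at most $\|g\|\le2\varepsilon/\sqrt n\le2\varepsilon\gamma$, as required.

*Step 4: case 2.* Now $\gamma=\eta=3/n$, and (13) gives $\|\Pi p\|\lesssim\varepsilon/n$. From $1/n\lesssim|s|\le\varepsilon/\sqrt n$ we get $\gamma\lesssim\varepsilon^2$. Hence $\|r\|\lesssim\varepsilon$ and, by (14), $\|S_+p\|\lesssim\varepsilon|s|$.

On a tree the antisymmetric vectors have dimension $R-1$. By (3), $S_-$ maps $\mathcal U\cap\psi^\perp$ onto them, with an inverse of norm at most $\mu^{-1/2}$. In

$$
sS_-p=S_-v+(\gamma S_-X\kappa-\xi_1),
$$

the bracket is antisymmetric and has norm $O(1/n)$. So $sS_-p=S_-v'$ for some $v'\in\mathcal U$ with $\|v'\|\lesssim1$. It follows that

$$
|s|\,\|S_-p\|^2=|\langle\Pi S_-p,v'\rangle|\lesssim\|\Pi p\|+\|S_+p\|\lesssim\varepsilon|s| ,
$$

and so $\|p\|^2\lesssim\varepsilon$.

To pass from $p$ to $\kappa$, compute $\langle\kappa,r\rangle+\langle q,p\rangle$ once by (7) and once by (14):

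$$
\gamma\langle\kappa,X\kappa\rangle-\gamma\langle Xp,p\rangle+\langle u,\Pi p\rangle
=(s+\bar s)\big(\langle S_-\kappa,S_-p\rangle+\langle S_+q,S_+r\rangle\big)+O(\|\xi\|).
$$

Since $|1+s|=1$, we have $|s+\bar s|=|s|^2\le\varepsilon^2/n$. Dividing by $\gamma=3/n$ gives $\|\kappa\|^2\lesssim\|p\|^2+\varepsilon\lesssim\varepsilon$. □

**Proof of Theorem 1.** Fix an integer $\tau\ge2$ and the window $\vartheta_t=\max\{0,\min(t,\tau-t)\}/\tau$. Denote by a tilde a sequence multiplied by $\vartheta_t$. Since $h_t=w_{t+1}$ and $g_t=w_t-w_{t+1}$,

$$
\tilde g_t=\tilde h_{t-1}-\tilde h_t+\xi_t,\qquad \xi_t=(\vartheta_t-\vartheta_{t-1})w_t .
$$

By (10), $\|w_t\|$ is non-increasing, so $\sum_t\|\xi_t\|^2\le\|w_0\|^2/\tau$.

Take the transforms $\sum_t(\cdot)_t\,\nu^{-t}$ of the windowed sequences, with $|\nu|=1$. They satisfy the hypotheses of Lemma 2 with $s=\nu^{-1}-1$. Integrate (12) over $\nu$, and use Parseval's identity together with $\tilde h_{t-1}-\tilde h_t=\tilde g_t-\xi_t$. This gives

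$$
\sum_t\vartheta_t^2\|w_{t+1}\|^2\lesssim\frac{n^2}{\tau}\|w_0\|^2+n\sum_t\vartheta_t^2\big(\|g_t\|^2+\eta\|v_t\|^2+\eta^{-1}\|\Pi p_t\|^2\big).
$$

By (8) and (10), the bracket is $\lesssim\|w_t\|^2-\|w_{t+1}\|^2$, so the last sum is $\lesssim\|w_0\|^2$. The left side is $\gtrsim\tau\|w_\tau\|^2$. Hence

$$
\|w_\tau\|^2\lesssim\Big(\frac n\tau+\frac{n^2}{\tau^2}\Big)\|w_0\|^2 ,
$$

and $T\lesssim n$. □

The absence of loops was used only in Step 4, where it makes the tie-line flows a function of the regional injections.

### Speed limits

**Theorem 2. (Unavoidable delay)** *Assume (5) and $0<\gamma\le1$. We have:*

1. *For every region graph, $T\gtrsim\Lambda$.*
2. *If some loop of the region graph passes only through single-bus regions, then $T\ge\gamma^{-2}$. In this case*

$$
T\asymp\frac1{\gamma^2}+\frac1\eta+\frac{\eta(\mu+\gamma^2)}{\mu^2}.
$$

For later use, we prepare the proof in a wider setting, where each line has its own positive weights $\rho_a=\rho_{\bar a}$ and $\zeta_a=\zeta_{\bar a}$ in (2). This rescales $m$ by a diagonal matrix that commutes with $L$, and the relations on $y$ by its inverse. The first equality in (10) still holds with $\langle y,m\rangle\ge0$. The fixed points still form a line, with direction $e=(0,(\zeta_a\sqrt{b_a})_a)$, and $w_t\perp e$. We may assume $T<\infty$.

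The iteration is continuously differentiable. Let $\Phi$ be its derivative at a fixed point, restricted to $\mathcal V=e^\perp$. Then $\|\Phi\|\le1$ and $\|\Phi^T\|\le\frac12$, where $\Phi^T$ is the $T$th power. The map $\Phi$ is iteration (6) for the quadratic cost $\frac12H(m,m)$, where

$$
H(m,m')=\sum_kc_kP_k(m)P_k(m'),\qquad P_k(m)=\sum_{a\in\mathcal O_k}\frac{\sqrt{b_a}}{\rho_a}\,p_a,
$$

and $c_k$ is the value of $f_k''$ at the optimum. We write $H(m)=H(m,m)$.

Let $\mathcal M$ be the linear space of message deviations allowed by the local power flow equations. The pair $(m,y)$ associated with a state $w=m+y$ is characterized by

$$
m\in\mathcal M,\qquad \langle y,m'\rangle=H(m,m'),\quad\forall m'\in\mathcal M. \tag{15}
$$

The space $\mathcal M\cap\mathcal Z$ consists of the network-wide power flow deviations. Every redispatch with zero sum is realized in it.

Define $K=\sum_{t\ge1}\Phi^t$, so that $\|K\|\le2T$. For $g\in\mathcal V$, the state $w=g+Kg$ has step $g$ and successor $Kg$. Its pair satisfies

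$$
Ly+L^\perp m=g,\qquad Lm+L^\perp y=Kg,\qquad \langle g,Kg\rangle=H(m). \tag{16}
$$

**Lemma 3. (Sensitivity bounds)** *For arbitrary line weights we have:*

1. *If $g\in\mathcal Z\cap\mathcal V$, then*
$$\langle g,Kg\rangle=\max_{m'\in\mathcal M\cap\mathcal Z}\big\{2\langle g,m'\rangle-H(m')\big\}.$$
*Consequently $\operatorname{dist}(m',\mathbb Re)^2\le2T\,H(m')$ on $\mathcal M\cap\mathcal Z$.*
2. *Let $\beta=((\sqrt{b_a}/\rho_a)_a,0)\in\mathcal Z^\perp$. If $g\in\mathcal Z^\perp$, then*
$$\langle g,Kg\rangle=\langle\beta,g\rangle^2\Big/\sum_kc_k^{-1}.$$
*Consequently $\|\beta\|^2\le2T\sum_kc_k^{-1}$.*
3. *The Frobenius norm of $K$ satisfies*
$$\|K\|_F^2\le\tfrac43T\,(\dim\mathcal V+2\operatorname{tr}K).$$

**Proof.** In point 1, (16) gives $m\in\mathcal Z$ and $Ly=g$. By (15), $H(m,m')=\langle g,m'\rangle$ for all $m'\in\mathcal M\cap\mathcal Z$. So $m$ is a maximizer, with value $H(m)$. For the consequence, take as $g$ the projection of $m'$ onto $\mathcal V$, divided by $2T$, and use $\langle g,Kg\rangle\le2T\|g\|^2$.

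In point 2, $Ly=0$, so $H(m,m')=0$ for all $m'\in\mathcal M\cap\mathcal Z$. Hence $c_kP_k(m)$ does not depend on $k$. Also $\sum_kP_k(m)=\langle\beta,m\rangle=\langle\beta,g\rangle$. These two facts determine $H(m)$. For the consequence, take $g=\beta$.

In point 3, let $J=I+K+K^{\mathsf T}\succeq0$. By (10) and (16), a step $g$ lowers the squared norm of the state by $\langle g,Jg\rangle$. The trajectory that starts from $Kg$ has steps $\Phi g,\Phi^2g,\dots$ and tends to zero. Therefore

$$
\|Kg\|^2=\sum_{t\ge1}\langle\Phi^tg,J\Phi^tg\rangle .
$$

Summing over an orthonormal basis gives $\|K\|_F^2\le\operatorname{tr}J\sum_{t\ge1}\|\Phi^t\|^2$. Finally, $\|\Phi^t\|^2\le4^{-\lfloor t/T\rfloor}$. □

**Proof of Theorem 2.** With uniform weights, $\|\beta\|^2=\sum_kD_k/\rho^2$ and $\sum_kc_k^{-1}\le\chi\sum_kD_k/c$. Point 2 of Lemma 3 gives $T\gtrsim1/\eta$.

Next, let $\varphi\in\mathcal U\cap\psi^\perp$ be a unit vector attaining equality in (3). Since $\varphi\perp\psi$, there is $m'=(p,q)\in\mathcal M\cap\mathcal Z$ with $\Pi p=\varphi$. By (5), $H(m')\le1/\eta$. Since $p$ is antisymmetric,

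$$1=\langle S_-\varphi,p\rangle\le\sqrt\mu\,\|p\|.$$

Since $q$ is symmetric, $\langle q,p\rangle=0$. So $u=q+\gamma Xp$ satisfies $\langle u,\varphi\rangle=\langle u,p\rangle\ge\gamma\|p\|^2$, and

$$
\langle q,\varphi\rangle\ge\gamma\|p\|^2-\chi\|p\| .
$$

The distance $d$ from $m'$ to $\mathbb Re$ is at least $\|p\|$ and at least $\langle q,\varphi\rangle$. Hence $(1+\chi)d\ge\gamma\|p\|^2$, and $d^2\gtrsim1/\mu+\gamma^2/\mu^2=\omega^2$. Point 1 of Lemma 3 gives $T\gtrsim\eta\omega^2$. This proves the first claim.

For the second claim, orient the loop. Let $o$ have entries $b_a^{-1/2}$ on its forward arcs, $-b_a^{-1/2}$ on its backward arcs, and zero elsewhere. Then $S_+o=0$, $\Pi o=0$, and $Xo=o$. The vectors

$$
m=(o,-\gamma o),\qquad y=(\mathrm i\gamma o,\mathrm io)
$$

satisfy (7) and (8) with $u=v=0$. By (9), $h=(o,\mathrm io)$ and $g=\mathrm i\gamma h$. So $\Phi$ has the eigenvalue $1/(1+\mathrm i\gamma)$, whatever the costs and the penalty. It follows that $(1+\gamma^2)^T\ge4$, and $T\gamma^2\ge\ln4>1$. Theorem 1 supplies the matching upper bound. □

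## Selection of the weights

### Common weights

**Theorem 3. (Best weights)** *Assume (5), and let $T^*$ be the smallest halving time over all $0<\zeta\le\rho$. We have:*

1. *Under the restriction $\zeta=\rho$, the smallest halving time is $\asymp\mu^{-1}$.*
2. *If the region graph is a tree, then $T^*\asymp\mu^{-1/2}$.*
3. *For every region graph, $T^*\lesssim\mu^{-2/3}$. If some loop passes only through single-bus regions, then $T^*\asymp\mu^{-2/3}$.*

**Proof.** By Theorem 2 and (11), $T\gtrsim\omega\ge\max(\mu^{-1/2},\gamma/\mu)$. This gives the lower bounds in points 1 and 2. With a loop of single-bus regions we have $T\gtrsim\max(\gamma^{-2},\gamma/\mu)\ge\mu^{-2/3}$. The upper bounds follow from Theorem 1 with the parameters of Table 1. □

**Table 1 Parameters attaining the bounds of Theorem 3**

| Case | $\zeta/\rho$ | $\rho^2/c$ | $T\lesssim$ |
|---|---|---|---|
| Equal weights | $1$ | $\mu$ | $\mu^{-1}$ |
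| Any region graph | $\mu^{1/3}$ | $\mu^{2/3}$ | $\mu^{-2/3}$ |
| Tree of regions | $\mu^{1/2}$ | $\mu^{1/2}$ | $\mu^{-1/2}$ |

In all three rows $\rho\zeta=c\mu$, so only the ratio of the weights changes. Point 2 concerns the region graph alone, and the regions may be meshed internally.

### Line-dependent weights

The eigenvector of Theorem 2 relies on the ratio $\zeta/\rho$ being constant around the loop. One might hope to remove it by varying the weights from line to line, for instance by an offline optimization in the spirit of [8, 9]. On a grid this does not improve the exponent.

**Theorem 4. (Arbitrary weights on a grid)** *Consider the periodic $M\times M$ grid, with $M\ge4$, unit susceptances, and $N=M^2$ single-bus regions whose costs satisfy (5). For every choice of positive weights $\rho_\ell,\zeta_\ell$ on its $2N$ lines, constant in time,*

$$T\gtrsim N^{2/3}.$$

*This order is attained by common weights.*

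**Proof.** Here $\mu\asymp1/N$, so Theorem 3 gives the last statement. For the lower bound, scale the costs and the squared weights together so that $1\le c_k\le\chi$.

Let $\Delta$ be the grid Laplacian. The elements of $\mathcal M\cap\mathcal Z$ are the messages $m(\theta)$ of arbitrary angle vectors $\theta$, and

$$\|\Delta\theta\|^2\le H(m(\theta))\le\chi\|\Delta\theta\|^2 .$$

Orient each line $\ell=(i,j)$, and set $d_\ell=\theta_i-\theta_j$, $\sigma_\ell=\theta_i+\theta_j$, and $\Omega=\sum_\ell\zeta_\ell^2$. Then

$$
\operatorname{dist}(m(\theta),\mathbb Re)^2=2\sum_\ell\rho_\ell^2d_\ell^2+\frac1\Omega\sum_{\ell,\ell'}\zeta_\ell^2\zeta_{\ell'}^2(\sigma_\ell-\sigma_{\ell'})^2. \tag{17}
$$

Let $\delta_{\ell\ell'}$ be the periodic sup-norm distance between the midpoints of two lines, and define

$$
E=\sum_\ell\rho_\ell^2+\frac1\Omega\sum_{\ell,\ell'}\zeta_\ell^2\zeta_{\ell'}^2\delta_{\ell\ell'}^2 .
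$$

*Step 1: $E\lesssim T$.* Take the real and imaginary parts of $\exp(2\pi\mathrm i\,x_1/M)$ and $\exp(2\pi\mathrm i\,x_2/M)$, where $(x_1,x_2)$ is the bus position. These four vectors have Laplacian eigenvalue $4\sin^2(\pi/M)\asymp1/N$. Summed over the four, $H\lesssim1/N$ and $d_\ell^2\asymp1/N$.

For each exponential, $\sigma_\ell$ is its value at the midpoint of $\ell$, multiplied by $2$ or by $2\cos(\pi/M)\ge1$. Summed over the four vectors, $(\sigma_\ell-\sigma_{\ell'})^2$ is therefore $\gtrsim\delta_{\ell\ell'}^2/N$. Now (17) and point 1 of Lemma 3 give $E\lesssim T$.

*Step 2: many lines have a large ratio $\rho_\ell/\zeta_\ell$.* Point 2 of Lemma 3 gives $\sum_\ell\rho_\ell^{-2}\le TN$. So at most $N/2$ lines have $\rho_\ell^2<1/(2T)$.

Let $\zeta_*$ be the $N$th largest of the $2N$ values $\zeta_\ell$. At most $2(M/4+1)^2\le N/2$ lines lie within distance $M/8$ of a given line. For every $\ell$, at least $N/2$ lines $\ell'$ thus have both $\zeta_{\ell'}\ge\zeta_*$ and $\delta_{\ell\ell'}\ge M/8$. Hence $E\ge\zeta_*^2N^2/128$, and Step 1 gives $\zeta_*^2\lesssim T/N^2$.

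At least $N$ lines have $\zeta_\ell\le\zeta_*$, and at least $N/2$ of them have $\rho_\ell^2\ge1/(2T)$. Therefore

$$
\sum_\ell\rho_\ell^2/\zeta_\ell^2\gtrsim N^3/T^2. \tag{18}
$$

*Step 3: each line excites a circulation.* Let $g_\ell\in\mathcal Z^\perp$ have entries $\pm1/\sqrt2$ in the $q$ components of the two arcs of $\ell$, and zeros elsewhere. These vectors are orthonormal. Let $m$ correspond to $g_\ell$ through (16).

Since $\langle\beta,g_\ell\rangle=0$, point 2 of Lemma 3 gives $P_k(m)=0$ for all $k$. Since $L^\perp m=g_\ell$, the two ends of each line agree on its angle difference. These differences form a divergence-free flow $d$.

The $q$ components of $L^\perp m=g_\ell$ state that $\zeta_{\ell'}(x_{i,i}-x_{j,j}-d_{\ell'})$ equals $1/\sqrt2$ for $\ell'=\ell$, and zero on every other line $\ell'=(i,j)$. So $d$ differs from $-\mathbf 1_\ell/(\sqrt2\zeta_\ell)$ by a gradient, and

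$$
d=-C\mathbf 1_\ell/(\sqrt2\,\zeta_\ell),
$$

where $C$ is the orthogonal projector onto divergence-free flows. It has rank $N+1$, so by symmetry its diagonal entries equal $(N+1)/(2N)>1/2$. Thus

$$\|Kg_\ell\|^2\ge\|Lm\|^2\ge2\rho_\ell^2d_\ell^2\ge\rho_\ell^2/(4\zeta_\ell^2).$$

With (18),

$$
\|K\|_F^2\gtrsim N^3/T^2. \tag{19}
$$

*Step 4: the trace of $K$.* Let $\theta^{(1)},\dots,\theta^{(N-1)}$ be orthogonal eigenvectors of $\Delta$ with eigenvalues $\alpha_j>0$, scaled so that $\|\Delta\theta^{(j)}\|=1$. For $g\in\mathcal Z\cap\mathcal V$, point 1 of Lemma 3 and the bound $H\ge\|\Delta\theta\|^2$ give

$$\langle g,Kg\rangle\le\sum_j\langle g,m(\theta^{(j)})\rangle^2 .$$

The contribution of $\mathcal Z\cap\mathcal V$ to the trace is thus at most the sum of (17) over the $\theta^{(j)}$.

By symmetry, $\sum_jd_\ell(\theta^{(j)})^2$ does not depend on $\ell$. Averaging over the lines gives

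$$
\sum_jd_\ell(\theta^{(j)})^2=\frac1{2N}\sum_j\frac1{\alpha_j}\lesssim\sum_{\substack{k\in\mathbb Z^2\\0<|k|\le M}}\frac1{|k|^2}\lesssim\ln N .
$$

For $\ell\ne\ell'$, the quantity $\sigma_\ell-\sigma_{\ell'}$ is a signed sum of $O(\delta_{\ell\ell'})$ line differences. Its squares, summed over $j$, are therefore $\lesssim\delta_{\ell\ell'}^2\ln N$. The contribution of $\mathcal Z\cap\mathcal V$ is then $\lesssim E\ln N\lesssim T\ln N$. By point 2 of Lemma 3, the contribution of $\mathcal Z^\perp$ is at most $2T$.

Since $\dim\mathcal V<8N$, point 3 of Lemma 3 and (19) yield

$$
N^3/T^2\lesssim T\,(N+T\ln N).
$$

So either $T^3\gtrsim N^2$ or $T^4\gtrsim N^3/\ln N$. In both cases $T\gtrsim N^{2/3}$. □

## Performance assessment

Table 2 applies Theorem 3 to three networks of $N$ single-bus regions with identical lines and generators. The entries are proved orders of growth, and no simulation is involved.

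**Table 2 Order of the best halving time**

| Network | Diameter | $\mu$ | $\zeta=\rho$ | $\zeta\le\rho$ | Ratio $\zeta/\rho$ attaining it |
|---|---|---|---|---|---|
| Chain | $N$ | $N^{-2}$ | $N^2$ | $N$ | $N^{-1}$ |
| Ring | $N$ | $N^{-2}$ | $N^2$ | $N^{4/3}$ | $N^{-2/3}$ |
| Periodic grid | $N^{1/2}$ | $N^{-1}$ | $N$ | $N^{2/3}$ | $N^{-1/3}$ |

On the chain, the weighting brings the halving time down to the order of the diameter. Closing the chain into a ring adds one line and halves the diameter, yet multiplies the best halving time by order $N^{1/3}$.

The settings in [2, Table 1] follow the same pattern qualitatively. The ratio $\zeta/\rho$ is $1/9$ or $1/25$ on the meshed test cases, and $1/100$ on the two radial ones. Those experiments use the lossy AC model, so they are not a test of our theorems.

## Conclusions

In the DC model (1), under (5) and with constant penalties, weighting the tie-line flow lowers the exponent of the best halving time from 1 to at most 2/3. The exponent falls to 1/2 when the regions form a tree. It is exactly 2/3 when a loop of single-bus regions is present and the weights are common to all lines. On the periodic square grid it remains 2/3 for all line-dependent weights.

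The lower bounds concern the worst initial state in the ADMM norm. We have not treated line losses, active operating limits, or the increasing penalties of [2]. Losses put a cost on circulating power and may change the exponent. It also remains open whether line-dependent weights can restore the exponent 1/2 on a network with only a few loops.
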